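# A Trace Inequality for Doubly Accelerated CCA and Generalized Eigendecomposition

Claude

*Autonomous unpublished manuscript*

### Abstract

Allen-Zhu and Li proved that the top $k$ generalized eigenvectors ($k$-GenEV) and canonical-correlation vectors ($k$-CCA) can be computed with square-root dependence on both the condition number and the inverse eigengap. In their gap-free version, the accuracy $\varepsilon$ replaces the gap.

We give a short proof of these results. Deflation is analyzed by one telescoping trace inequality, with no eigenspace perturbation theory. Each vector is computed by one three-term recurrence, with no shift-and-invert. Beyond elementary linear algebra and probability, we use only the running times of two linear-system solvers.

## 1 Introduction

Let $A,B\in\mathbb R^{d\times d}$ be symmetric with $B\succ0$. The GenEV problem asks for vectors $u_i$ with

$$Au_i=\lambda_iBu_i,\qquad u_i^\top Bu_j=\mathbf 1_{i=j},\qquad |\lambda_1|\ge\dots\ge|\lambda_d| .$$

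In CCA, the data are $X\in\mathbb R^{n\times d_x}$ and $Y\in\mathbb R^{n\times d_y}$, with covariances $S_{xx}=\frac1nX^\top X\succ0$, $S_{yy}=\frac1nY^\top Y\succ0$ and $S_{xy}=\frac1nX^\top Y$. The canonical correlations $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $S_{xx}^{-1/2}S_{xy}S_{yy}^{-1/2}$. Writing its singular vectors as $S_{xx}^{1/2}\phi_i$ and $S_{yy}^{1/2}\psi_i$ defines the canonical vectors $\phi_i,\psi_i$.

Two parameters govern the cost of finding the top $k$ vectors: the condition number $\kappa_B$ of $B$, and $\mathsf{gap}=1-|\lambda_{k+1}/\lambda_k|$ (in CCA, $1-\sigma_{k+1}/\sigma_k$). Ge *et al.* [7] obtained a dependence of $\sqrt{\kappa_B}/\mathsf{gap}$. Allen-Zhu and Li [1] improved this to $\sqrt{\kappa_B/\mathsf{gap}}$ by *deflation*: find an approximate leading eigenvector, project it out, and repeat. Their proof has two difficult parts.

### Challenge 1: Inexact Deflation

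Each vector is accurate only for a matrix that earlier errors have altered. The proof in [1], following [2], tracks eigenspaces through all these matrices. It uses two projection lemmas, a gap-free Wedin theorem, and an induction over $k$ moving thresholds.

### Challenge 2: Inexact Acceleration

Products with $B^{-1}A$ are approximate, and we can afford only inverse-polynomial accuracy. The proof in [1] develops an inexact accelerated gradient method, and nests it inside an inexact power method, inside a search for a shift.

### 1.1 Our Main Results

We prove the main results of [1]: $k$-GenEV and $k$-CCA can be solved in respective times

$$\widetilde O\Big(\frac{k\sqrt{\kappa_B}\,\mathsf{nnz}(B)+k\,\mathsf{nnz}(A)+k^2d}{\sqrt\delta}\Big)\quad\text{and}\quad\widetilde O\Big(\frac{k\,\mathsf{nnz}(X,Y)\big(1+\sqrt{\kappa'/n}\big)+k^2d}{\sqrt\delta}\Big).\tag{1.1}$$

Here $\delta=\mathsf{gap}$ for subspace recovery, $\delta=\varepsilon$ for gap-free per-vector guarantees, and $\kappa'$ is defined in Section 2. Table 1 compares the proofs.

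| Step | Proof in [1] | This paper |
|---|---|---|
| One vector | shift-and-invert, inexact power method, inexact accelerated gradient descent | one recurrence and bisection |
| Correlation guarantee | projection lemmas, Wedin theorem, moving thresholds | one trace inequality |
| Spectral, Rayleigh and Schatten guarantees | further perturbation arguments | the same inequality and dimension counting |

Table 1: Ingredients of the two proofs.

**Other Contributions.** Our approximation theorem does not depend on how the vectors are found, so it also applies to the original algorithm `LazyEV`. It tolerates a per-vector error of order $1/k$, where [1] asks for order $1/k^3$. We also correct two auxiliary assertions in [1, Theorem 4.1] that are false for indefinite matrices (Remark 4.5). The final GenEV and CCA guarantees are unaffected.

We do not reprove the doubly-stochastic running times, which [1] presents as side results.

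### 1.2 Other Related Works

The deflation scheme, its implementation in the $B$-inner product, and the paired deflation for CCA are all due to [1, 2].

The closest later analysis of deflation is by Jambulapati *et al.* [9], for positive semidefinite matrices. They give a short interlacing proof that deflation preserves an approximation to the sum of the top eigenvalues, and our use of a trace is in the same spirit. Converting their bound into a correlation guarantee makes the running time polynomial in the inverse accuracy. Their direct correlation theorem uses Wedin-type decompositions and shrinks the gap parameter by a factor of order $k^3$. Neither yields (1.1).

Mai and Johansson [10] proposed an inexact Chebyshev recurrence as a replacement for shift-and-invert in GenEV and CCA. Xu [13] and Aguié, Even and Massoulié [5] analyzed its block form further. These accelerated guarantees need an eigengap and a momentum parameter tuned to the spectrum. The stability of Chebyshev recurrences is classical [6, 8], and was used for matrix functions in [4, 11]. Musco, Musco and Sidford [11] also treat a top singular vector and note its use in deflation. Section 3 is an elementary variant of these ideas. The main new ingredient is Lemma C.1, which we have not found in the literature.

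## 2 Preliminaries

We equip $\mathbb R^d$ with $\langle x,y\rangle=x^\top By$. The norm $\|\cdot\|$, orthogonality and self-adjointness refer to this inner product, while $\|\cdot\|_2$ is the usual Euclidean or spectral norm. The operator

$$M\overset{\rm def}=B^{-1}A$$

is self-adjoint, with orthonormal eigenvectors $u_i$. The isometry $x\mapsto B^{1/2}x$ identifies it with the matrix $B^{-1/2}AB^{-1/2}$ of [1].

Put $R_j=|\lambda_1/\lambda_j|$, assumed finite wherever it appears. As in [1], arithmetic is exact, and bounds on the spectral quantities that set the algorithms' parameters are given. The number of nonzero entries, $\mathsf{nnz}$, is taken to be at least each dimension of the matrix.

For a self-adjoint $N$, the operators $|N|$, $N_+=\max\{N,0\}$ and $\operatorname{sgn}N$ are defined on eigenvalues, with $\operatorname{sgn}0=1$. The *compression* of $N$ to a subspace with orthogonal projection $P$ is $PNP$, viewed as an operator on that subspace. The *mass* of a unit vector on a set of eigenvalues is the squared norm of its projection onto their eigenspaces.

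**Definition 2.1.** *A unit vector is $(\gamma,\eta)$-leading for $N$, with sign $\omega\in\{\pm1\}$, if it has mass at most $\eta$ on the eigenvalues $\lambda$ with $\omega\lambda<(1-\gamma)\|N\|$. If $N=0$, we take $\omega=1$.*

For CCA, set $d=d_x+d_y$ and

$$A=\begin{pmatrix}0&S_{xy}\\S_{xy}^\top&0\end{pmatrix},\qquad B=\begin{pmatrix}S_{xx}&0\\0&S_{yy}\end{pmatrix},\qquad\kappa'=\frac{2\max_i\{\|X_i\|_2^2,\|Y_i\|_2^2\}}{\lambda_{\min}(B)},$$

where $X_i,Y_i$ are the data rows. Then $M$ has unit eigenvectors $(\pm\phi_i,\psi_i)/\sqrt2$ with eigenvalues $\pm\sigma_i$, and its other eigenvalues vanish.

Both of the following facts are standard, and Appendix A supplies the details.

**Lemma 2.2** (products). *A vector $y$ with $\|y-Mx\|\le\zeta\|M\|\|x\|$ can be computed in time $\widetilde O(\sqrt{\kappa_B}\,\mathsf{nnz}(B)+\mathsf{nnz}(A))$. In CCA it can be computed, with probability at least $1-p$, in time $\widetilde O(\mathsf{nnz}(X,Y)(1+\sqrt{\kappa'/n}))$. The dependence on $1/\zeta$ and $1/p$ is polylogarithmic.*

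**Lemma 2.3** (random start). *Let $g=z/\|z\|$ with $z$ uniform in $[-1,1]^d$. For each fixed unit vector $u$, we have $|\langle g,u\rangle|\ge p/(d\sqrt{\kappa_B})$ with probability at least $1-p$.*

## 3 Leading Eigenvector via Chebyshev Bisection

To test a threshold $\theta$, we run a recurrence that grows at most linearly on eigenvalues below $\theta$, and exponentially above it. We stop as soon as an iterate is large. That iterate lies almost entirely above the threshold. All earlier iterates are polynomially bounded, so inverse-polynomial accuracy suffices.

---

**Algorithm 1** $\mathtt{Bisect}(N,g,\alpha,\gamma,\eta)$

1. Set $\beta=\gamma/2$, $\ell=0$ and $h=1$. Let $L$ be the least positive integer with $(1+\sqrt\beta)^L\ge6L/(\alpha\sqrt\eta)$.
2. While $h>(1+\beta)\ell$:
   - Set $\theta=(\ell+h)/2$.
   - For each $\omega=\pm1$, start from $x_{-1}=0$, $x_0=g$, and compute $x_1,\dots,x_L$ by
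   $$x_{t+1}=x_t+\tfrac\omega\theta Nx_t-x_{t-1}.$$
   Stop early if an iterate *escapes*, meaning $\|x_t\|\ge3L/\sqrt\eta$.
   - If some iterate $x_t$ escaped, set $\ell=\theta$ and $v=x_t/\|x_t\|$. Otherwise set $h=\theta$.
3. Return $v$.

---

**Theorem 3.1.** *Let $N$ be self-adjoint with $0<\rho=\|N\|\le1$, and let $\alpha,\gamma,\eta\in(0,1)$. Suppose that $\|g\|\le1$ and $|\langle g,u\rangle|\ge\alpha$ for a unit eigenvector $u$ with eigenvalue $\pm\rho$.*

*Then `Bisect` returns a $(\gamma,\eta)$-leading vector. It uses $O(L\log\frac2{\gamma\rho})$ products $Nx$, where $L=O(\gamma^{-1/2}\log\frac2{\alpha\gamma\eta})$. Each product may have error $\zeta\|x\|$, where $\zeta=\alpha\rho\sqrt\eta/(18L^2)$.*

The proof is in Appendix B.

## 4 Deflation for Generalized Eigendecomposition

Consider an orthonormal list $v_1,\dots,v_k$, divided into consecutive *rounds*. Rounds will have one vector in GenEV and two in CCA. For any self-adjoint $N$, let $N^{(i)}$ be its compression to the orthogonal complement of all rounds preceding that of $v_i$.

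The list is a **$(\gamma,\eta)$-run** if each $v_i$ is $(\gamma,\eta)$-leading for $M^{(i)}$. We write $\omega_i$ for its sign and $\rho_i=\|M^{(i)}\|$. Let $M_k$ be the compression of $M$ to the orthogonal complement of the whole list.

---

**Algorithm 2** $\mathtt{Deflate}(M,k,\delta,\eta,p)$

1. Set $\alpha=p/(2(k+1)d\sqrt{\kappa_B})$. Rescale $M$ so that $\alpha/3\le\|M\|\le1$, as in Section 5.2.
2. For $s=1,\dots,k$:
   - Let $P$ project onto the orthogonal complement of the vectors found so far, and let $N$ be the compression of $M$ there.
   - Draw a fresh $g$ as in Lemma 2.3, and append $\mathtt{Bisect}(N,Pg,\alpha,\delta/2,\eta)$ to the list.

---

**Theorem 4.1** (approximation). *Let $\delta,\varepsilon\in(0,1)$, and let $v_1,\dots,v_k$ be a $(\delta/2,\eta)$-run.*

(a) *Correlation. Let $\Pi$ project onto the eigenvectors of $M$ with $|\lambda|\le(1-\delta)\rho_k$. If $\eta\le\frac{\varepsilon^2\delta}{48kR_k^2}$, then $\sum_{i\le k}\|\Pi v_i\|^2\le\varepsilon^2$.*

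(b) *Spectral norm. If $\eta\le\frac{\delta}{24kR_{k+1}}$, then*
$$|\lambda_{k+1}|-\sqrt{12k\eta}\,|\lambda_1|\le\|M_k\|\le\frac{|\lambda_{k+1}|}{1-\delta}.$$

(c) *Rayleigh quotients. If $\eta\le\frac{\delta^2}{192kR_k^2}$, then for every $j\le k$,*
$$(1-\delta)|\lambda_j|\le|\langle v_j,Mv_j\rangle|\le\rho_j\le\frac{|\lambda_j|}{1-\delta}.$$

(d) *Schatten norms. If $q\ge1$ and $\eta\le\frac{\delta}{24kd^{1/q}R_{k+1}}$, then*
$$\|M_k\|_{S_q}\le\frac1{1-\delta}\Big(\sum_{j>k}|\lambda_j|^q\Big)^{1/q}.$$

Each condition on $\eta$ is weaker than its counterpart in [1, Appendix E].

**Theorem 4.2** (running time). *If $\eta\le1/(48kR_k^2)$, then with probability at least $1-p$, `Deflate` produces a $(\delta/2,\eta)$-run in time*
$$\widetilde O\Big(\frac{k\,\mathsf{nnz}(B)+k^2d+k\Upsilon}{\sqrt\delta}\Big).$$
*Here $\Upsilon$ is the cost of one product as in Lemma 2.2, with $\log(1/\zeta)=\widetilde O(1)$. The notation $\widetilde O$ hides polylogarithmic factors in $d,\kappa_B,1/\delta,1/\eta,1/p$.*

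The two GenEV theorems follow. In both, $V=(v_1,\dots,v_k)$ satisfies $V^\top BV=I$, and the conclusions hold with probability at least $1-p$.

**Theorem 4.3** (gap-dependent $k$-GenEV). *Take $\delta=\mathsf{gap}/2$ and $\eta=\varepsilon^2\delta^2/(192kR_k^2)$. Within the first time bound of (1.1), `Deflate` finds $V$ with $\|V^\top B(u_{k+1},\dots,u_d)\|_2\le\varepsilon$.*

**Theorem 4.4** (gap-free $k$-GenEV). *Take $\delta=\varepsilon$ and $\eta=\varepsilon^2/(192kR_{k+1}^2)$. Within the first time bound of (1.1), `Deflate` finds $V$ with*
$$(1-\varepsilon)|\lambda_j|\le|v_j^\top Av_j|\le\frac{|\lambda_j|}{1-\varepsilon}\quad(j\le k),\qquad\max_{w\ne0,\ V^\top Bw=0}\frac{|w^\top Aw|}{w^\top Bw}\le\frac{|\lambda_{k+1}|}{1-\varepsilon}.$$

**Remark 4.5.** In [1], the lower bound in (b) has no error term, and the tail norm in (d) is identified with the least residual norm over all orthonormal $V$. Both assertions follow from interlacing when $M\succeq0$, but fail in general.

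Take $B=I$, $M=\operatorname{diag}(1,-1)$ and $v_1=(\cos a,\sin a)$. This vector is leading with $\eta=\sin^2a$, and $\|M_1\|=|\cos2a|$. The residual is below $|\lambda_2|=1$ for every small $a\ne0$, and vanishes at $a=\pi/4$. So an error term in (b) is necessary. It can be made arbitrarily small at polylogarithmic cost.

## 5 Ideas Behind Theorems 4.1 and 4.2

### 5.1 Ideas Behind Theorem 4.1: Tracking One Number

Fix a threshold $\theta$ and put $N=M-\theta I$. Suppose each $v_i$ lies almost entirely on one side $\omega_i$ of $\theta$, in the spectrum of its own compression. We want the same conclusion in the spectrum of $M$.

We show that removing $v_i$ lowers the trace norm of $N$ by at most $\omega_i\langle v_i,Nv_i\rangle$, plus a small error. Complete the list to a basis using exact eigenvectors of what remains. The trace norm then falls all the way to zero, so

$$\sum_i\langle v_i,|N|v_i\rangle=\operatorname{Tr}|N|\le\sum_i\omega_i\langle v_i,Nv_i\rangle+\text{errors}.$$

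Each term on the left is at least its counterpart on the right. Their difference is a weighted mass of $v_i$ on the wrong side of $\theta$, now measured in the *original* operator. These masses must therefore be small. Appendices C and D give the proof.

### 5.2 Proof of Theorem 4.2: Counting Products

The algorithm draws one random vector for rescaling and one per round. By Lemma 2.3 and a union bound, with probability at least $1-p/2$ each has correlation at least $\alpha$ with a dominant eigenvector $u$ of the current operator. Projection preserves this correlation, since $Pu=u$. We reserve probability $p/2$ for failures of a randomized solver.

To rescale, compute $y$ with $\|y-Mg\|\le\alpha\|M\|/2$. Then $\alpha\|M\|/2\le\|y\|\le3\|M\|/2$, so dividing $M$ by $2\|y\|/\alpha$ puts its norm in $[\alpha/3,1]$. The definition of a run is invariant under scaling.

Suppose the first $j<k$ vectors form a run. By Lemma C.2(b) and the bound on $\eta$, the next compression has norm

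$$\rho\ge|\lambda_{j+1}|-\sqrt{12k\eta}\,|\lambda_1|\ge\frac{|\lambda_k|}2\ge\frac{\alpha}{6R_k}\ge\alpha\sqrt\eta .$$

Theorem 3.1 therefore extends the run using $\widetilde O(1/\sqrt\delta)$ products, with $\log(1/\zeta)=\widetilde O(1)$.

To apply the compression, approximate $Mx$ and then apply $P=I-VV^\top B$, where $V$ holds the vectors found so far. This keeps the result in the current subspace and does not increase the error. Including the norm computation, a step costs $\Upsilon+O(\mathsf{nnz}(B)+kd)$. Summing over $k$ rounds finishes the proof. $\square$

## 6 Deflation for Canonical Correlation Analysis

Following [1], we remove two vectors per round. In round $s$ of `Deflate`, call `Bisect` with $\eta/8$ in place of $\eta$. Normalize the two blocks of its output, in the $S_{xx}$ and $S_{yy}$ norms, to obtain $\phi'_s$ and $\psi'_s$. Then append both vectors $(\pm\phi'_s,\psi'_s)/\sqrt2$.

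Write $\Phi=(\phi'_1,\dots,\phi'_k)$ and $\Psi=(\psi'_1,\dots,\psi'_k)$. In both theorems below, with probability at least $1-p$, the algorithm finishes within the second time bound of (1.1), satisfies $\Phi^\top S_{xx}\Phi=\Psi^\top S_{yy}\Psi=I$, and has the stated guarantees. This time bound is the one in [1, Section 1.1 and Theorem F.2].

**Theorem 6.1** (gap-dependent $k$-CCA). *Take $\delta=\mathsf{gap}/2$ and $\eta=\frac{\varepsilon^2\delta^2}{384k}(\sigma_k/\sigma_1)^2$. Then*
$$\|\Phi^\top S_{xx}(\phi_{k+1},\phi_{k+2},\dots)\|_2\le\varepsilon,\qquad\|\Psi^\top S_{yy}(\psi_{k+1},\psi_{k+2},\dots)\|_2\le\varepsilon .$$

**Theorem 6.2** (gap-free $k$-CCA). *Take $\delta=\varepsilon/2$ and $\eta=\frac{\delta^2}{384k}(\sigma_{k+1}/\sigma_1)^2$. Then*

- *$(1-\varepsilon)\sigma_s\le|\phi_s'^\top S_{xy}\psi'_s|\le(1+\varepsilon)\sigma_s$ for every $s\le k$;*
- *$\phi^\top S_{xy}\psi\le(1+\varepsilon)\sigma_{k+1}$ whenever $\phi^\top S_{xx}\phi=\psi^\top S_{yy}\psi=1$, $\Phi^\top S_{xx}\phi=0$ and $\Psi^\top S_{yy}\psi=0$.*

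# Appendix

## A Proofs for Section 2: Standard Facts

*Proof of Lemma 2.2.* Put $b=Ax$ and $y^*=B^{-1}b=Mx$. After $t$ steps from zero, conjugate gradient has $B$-norm error at most $2\big(\frac{\sqrt{\kappa_B}-1}{\sqrt{\kappa_B}+1}\big)^t\|y^*\|$ [12]. This gives the first bound.

For the second we use Katyusha [3, Theorem 2.1 and Remark 2.2]. Its objective is an average of $n$ convex $\Lambda$-smooth functions plus a $\mu$-strongly convex proximal term. It reduces the expected suboptimality by any fixed factor in $O(n+\sqrt{n\Lambda/\mu})$ iterations. In its sparse implementation, an iteration is charged only for the entries of a uniformly sampled data row.

Take $\mu=\lambda_{\min}(B)$ and $y_0=0$. Starting from $y_t$, apply Katyusha with reduction factor $1/16$ to the following function of $y=(\phi,\psi)$, and call the result $y_{t+1}$:

$$\frac1{2n}\sum_i\big((X_i\phi)^2+(Y_i\psi)^2\big)+\Big(\frac\mu2\|y-y_t\|_2^2-b^\top y\Big).$$

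Here $\Lambda/\mu\le\kappa'$. The minimizer $\hat y$ satisfies $\hat y-y^*=\mu(B+\mu I)^{-1}(y_t-y^*)$. Hence $\|\hat y-y^*\|\le\frac12\|y_t-y^*\|$ and $\|\hat y-y_t\|\le\|y_t-y^*\|$.

The Hessian lies between $B$ and $2B$, so $\mathbb E\|y_{t+1}-\hat y\|^2\le\frac18\|y_t-y^*\|^2$. Therefore $\mathbb E\|y_{t+1}-y^*\|^2\le\frac34\|y_t-y^*\|^2$. By Markov's inequality, $O(\log\frac2{\zeta p})$ repetitions suffice. By a Chernoff bound, each row is sampled $\widetilde O(1+\sqrt{\kappa'/n})$ times. $\square$

*Proof of Lemma 2.3.* Since $\|Bu\|_2^2\ge\lambda_{\min}(B)$, some coordinate of $Bu$ has magnitude $c\ge\sqrt{\lambda_{\min}(B)/d}$. Given the other coordinates of $z$, the number $\langle z,u\rangle$ is uniform on an interval of length $2c$. Its magnitude is thus at least $pc$ with probability at least $1-p$. Finally, $\|z\|\le\sqrt{d\lambda_{\max}(B)}$. $\square$

## B Proof for Section 3: Chebyshev Bisection

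*Proof of Theorem 3.1.* Consider a threshold $\theta\ge\rho/3$. We multiply only vectors that have not escaped, so the error $e_t$ made in computing $x_t$ satisfies

$$\|e_t\|\le\frac\zeta\theta\cdot\frac{3L}{\sqrt\eta}\le\frac\alpha{2L}.$$

Define $p_{-1}=0$, $p_0=1$ and $p_{t+1}(z)=zp_t(z)-p_{t-1}(z)$. These are rescaled Chebyshev polynomials of the second kind. With $Z=I+\omega N/\theta$, induction gives

$$x_t=p_t(Z)g+\sum_{j=1}^tp_{t-j}(Z)e_j,\qquad p_t(r+r^{-1})=r^t+r^{t-2}+\dots+r^{-t}.\tag{B.1}$$

**An escaping iterate lies above $\theta$.** An eigenvalue $\lambda$ of $N$ with $\omega\lambda\le\theta$ corresponds to an eigenvalue of $Z$ in $[-2,2]$. There $|r|=1$, so $|p_t|\le t+1$. By (B.1), the projection of $x_t$ onto these eigenspaces has norm at most $(L+1)(1+\alpha/2)\le3L$. A normalized escaping iterate therefore has mass at most $\eta$ on them. In particular, $\theta<\rho$.

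**Some iterate escapes if $\rho\ge(1+\beta)\theta$.** Choose $\omega$ with $\omega Nu=\rho u$, and write $1+\rho/\theta=r+r^{-1}$ with $r>1$. Then $(r-1)^2=r(\rho/\theta-1)\ge\beta$. At the point $r+r^{-1}$ we have $p_{t+1}\ge rp_t>0$. If no earlier iterate escapes, (B.1) gives

$$|\langle x_L,u\rangle|\ge p_L(r+r^{-1})\Big(\alpha-L\cdot\frac\alpha{2L}\Big)\ge\frac\alpha2(1+\sqrt\beta)^L\ge\frac{3L}{\sqrt\eta}.$$

**Bisection.** These two facts preserve the invariant $\ell<\rho\le(1+\beta)h$. The invariant in turn ensures $\theta\ge h/2\ge\rho/3$ in the next pass.

Each pass halves $h-\ell$, and the loop continues only while $h-\ell>\beta h/(1+\beta)\ge\beta\rho/3$. So there are $O(\log\frac2{\gamma\rho})$ passes. At the end, $\ell\ge\rho/(1+\beta)^2\ge(1-\gamma)\rho>0$. The stored vector escaped at threshold $\ell$, so it is $(\gamma,\eta)$-leading. $\square$

## C Main Matrix-Algebra Lemmas

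### C.1 The Trace Inequality

**Lemma C.1.** *Let $N$ be self-adjoint. Let $v_1,\dots,v_d$ be any orthonormal basis divided into rounds, with any signs $\omega_i$. Let $\eta_i$ be the mass of $v_i$ on the eigenvalues $\lambda$ of $N^{(i)}$ with $\operatorname{sgn}\lambda\ne\omega_i$. Then*
$$\sum_{i=1}^d\big\langle v_i,(|N|-\omega_iN)v_i\big\rangle\le6\|N\|\sum_{i=1}^d\eta_i .$$

*Proof.* Let $F$ index the first round, let $P$ project onto its orthogonal complement, and let $N'$ be the compression of $N$ there. It suffices to prove

$$\operatorname{Tr}|N|-\operatorname{Tr}|N'|-\sum_{i\in F}\omega_i\langle v_i,Nv_i\rangle\le6\|N\|\sum_{i\in F}\eta_i .\tag{C.1}$$

Indeed, apply (C.1) to each successive compression, whose norm is at most $\|N\|$. The traces telescope to $\operatorname{Tr}|N|=\sum_i\langle v_i,|N|v_i\rangle$.

Put $S=\operatorname{sgn}N$ and, for $i\in F$, put $c_i=\omega_i\langle v_i,Sv_i\rangle=1-2\eta_i$. Define $T$ to equal $PSP$ on the range of $P$, and by $Tv_i=\omega_iv_i$ for $i\in F$. Then $\|T\|\le1$. Since $S^2=I$,

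$$\operatorname{Tr}(PSPS)=\operatorname{Tr}I-2|F|+\sum_{i,j\in F}\langle v_i,Sv_j\rangle^2 .$$

Also $\operatorname{Tr}(TS)=\operatorname{Tr}(PSPS)+\sum_{i\in F}c_i$. Keeping only the terms $i=j$ gives

$$\operatorname{Tr}(I-TS)\le\sum_{i\in F}(2-c_i^2-c_i)\le6\sum_{i\in F}\eta_i .$$

Now (C.1) follows from

$$\operatorname{Tr}|N|-\operatorname{Tr}|N'|-\sum_{i\in F}\omega_i\langle v_i,Nv_i\rangle\overset{\text{①}}\le\operatorname{Tr}|N|-\operatorname{Tr}(TN)=\operatorname{Tr}\big((I-TS)|N|\big)\overset{\text{②}}\le\|N\|\operatorname{Tr}(I-TS).$$

Step ① uses $\operatorname{Tr}(PSP\,N')\le\operatorname{Tr}|N'|$, which holds because $\|PSP\|\le1$. For ②, compute the trace in an orthonormal eigenbasis of $N$. The diagonal entries of $I-TS$ are nonnegative because $\|TS\|\le1$. $\square$

### C.2 Consequences for a Run

Extend a $(\gamma,\eta)$-run $v_1,\dots,v_k$, where $\gamma\in(0,1)$, by an orthonormal eigenbasis $v_{k+1},\dots,v_d$ of $M_k$. Add one vector per round, in decreasing order of absolute eigenvalue. Each new vector is $(\gamma,0)$-leading. The numbers $\rho_i=\|M^{(i)}\|$ are nonincreasing, and $\rho_{k+1},\dots,\rho_d$ are the singular values of $M_k$.

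**Lemma C.2.** *Put $\tau=\sqrt{12k\eta}$. For every $j\le d$:*

(a) *$\displaystyle\sum_{i\le j}\big\langle v_i,(\theta I-|M|)_+v_i\big\rangle\le\tau^2|\lambda_1|$, where $\theta=(1-\gamma)\rho_j$;*

(b) *$\displaystyle|\lambda_j|-\tau|\lambda_1|\le\rho_j\le\frac{|\lambda_j|+\tau^2|\lambda_1|}{1-\gamma}$.*

*Proof of (a).* We may assume $\theta>0$. Let $N=M-\theta I$, so $\|N\|\le2|\lambda_1|$. Keep only $v_1,\dots,v_j$, and complete them by one last round: an eigenbasis of the compression of $N$ to their orthogonal complement. Give these last vectors the signs of their eigenvalues, so that they have $\eta_i=0$.

For $i\le j$, any eigenvalue $\lambda$ of $M^{(i)}$ with $\omega_i\lambda\ge(1-\gamma)\rho_i\ge\theta$ has $\operatorname{sgn}(\lambda-\theta)=\omega_i$. Hence Lemma C.1 applies with $\sum_i\eta_i\le k\eta$.

All terms on its left side are nonnegative. For $\omega_i=1$, the operator appearing there is

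$$|N|-N=2(\theta I-M)_+\succeq2(\theta I-|M|)_+ .$$

So the indices with $\omega_i=1$ contribute at most $6k\eta|\lambda_1|$ to the sum in (a). The same argument for $-M$ handles the indices with $\omega_i=-1$.

*Proof of (b).* By counting dimensions, there is a unit vector $x\in\operatorname{span}(v_1,\dots,v_j)\cap\operatorname{span}(u_j,\dots,u_d)$. A positive semidefinite operator has norm at most its trace, so (a) gives

$$\theta-|\lambda_j|\le\langle x,(\theta I-|M|)_+x\rangle\le\tau^2|\lambda_1| .$$

This is the upper bound.

For the lower bound, apply Lemma C.1 to $N=M$ and the whole extended run, where again $\sum_i\eta_i\le k\eta$. The operators $D_i=|M|-\omega_iM$ satisfy $0\preceq D_i\preceq2|\lambda_1|I$. Therefore

$$\sum_i\|D_iv_i\|^2\le2|\lambda_1|\sum_i\langle v_i,D_iv_i\rangle\le\tau^2\lambda_1^2 .$$

Define $\Omega v_i=\omega_iv_i$. The display says that $|M|-M\Omega$ has Frobenius norm at most $\tau|\lambda_1|$. Choose a unit vector $x\in\operatorname{span}(v_j,\dots,v_d)\cap\operatorname{span}(u_1,\dots,u_j)$. Both $x$ and $\Omega x$ are unit vectors in the domain of $M^{(j)}$, so

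$$|\lambda_j|\le\langle x,|M|x\rangle\le\langle x,M\Omega x\rangle+\tau|\lambda_1|\le\rho_j+\tau|\lambda_1| .\qquad\square$$

## D Proofs for Section 4: GenEV Theorems

*Proof of Theorem 4.1.* We use Lemma C.2 with $\gamma=\delta/2$, and the inequality $\frac{1+\delta/2}{1-\delta/2}\le\frac1{1-\delta}$.

(a) The hypothesis says $\tau^2\le\varepsilon^2\delta/(4R_k^2)$. Hence $\rho_k\ge|\lambda_k|/2$, and

$$\big((1-\delta/2)\rho_kI-|M|\big)_+\succeq\tfrac\delta2\rho_k\,\Pi\succeq\tfrac\delta4|\lambda_k|\,\Pi .$$

Lemma C.2(a) gives $\sum_{i\le k}\|\Pi v_i\|^2\le4\tau^2R_k/\delta\le\varepsilon^2$.

(b), (d) The lower bound in (b) is Lemma C.2(b) with $j=k+1$. Taking the $\ell_q$ norm of that lemma's upper bounds over $j>k$ gives

$$(1-\delta/2)\|M_k\|_{S_q}\le\Big(\sum_{j>k}|\lambda_j|^q\Big)^{1/q}+d^{1/q}\tau^2|\lambda_1| .$$

By hypothesis the last term is at most $\delta|\lambda_{k+1}|/2$. This proves (d), and the case $q=\infty$ proves (b).

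(c) The hypothesis gives $\tau^2|\lambda_1|\le\tau|\lambda_1|\le\delta|\lambda_j|/4$. Hence $(1-\delta/4)|\lambda_j|\le\rho_j\le|\lambda_j|/(1-\delta)$. It also gives $2\eta\le\delta/4$, so by Definition 2.1,

$$\rho_j\ge\omega_j\langle v_j,Mv_j\rangle\ge\big((1-\eta)(1-\delta/2)-\eta\big)\rho_j\ge(1-3\delta/4)\rho_j\ge(1-\delta)|\lambda_j| .\qquad\square$$

*Proofs of Theorems 4.3 and 4.4.* Theorem 4.2 and Lemma 2.2 provide a run in the stated time. Theorem 4.4 is then parts (b) and (c) of Theorem 4.1. For Theorem 4.3, part (c) gives

$$(1-\delta)\rho_k\ge(1-\delta)^2|\lambda_k|\ge(1-\mathsf{gap})|\lambda_k|=|\lambda_{k+1}| .$$

So $u_{k+1},\dots,u_d$ lie in the range of $\Pi$, and part (a) applies. $\square$

## E Proofs for Section 6: CCA Theorems

We first show that the $2k$ appended vectors form a $(\delta/2,\eta)$-run.

The isometry $J(\phi,\psi)=(-\phi,\psi)$ anticommutes with $M$. The pairs removed so far span a $J$-invariant subspace, so $J$ also anticommutes with the current compression $N$. Thus $J$ exchanges the eigenspaces of $N$ for $\lambda$ and $-\lambda$. As in Section 5.2, $N\ne0$.

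Let $v$ be the output of `Bisect`, with sign $\omega$. Let $z$ be its normalized projection onto the eigenspaces with $\omega\lambda\ge(1-\delta/2)\|N\|$. Then

$$\|v-z\|^2\le2-2\sqrt{1-\eta/8}\le\eta/4 .$$

Since $z\perp Jz$, the vector $z$ is *balanced*: each of its two blocks has norm $1/\sqrt2$. In particular, both blocks of $v$ are nonzero.

The vector $w=(\phi'_s,\psi'_s)/\sqrt2$ is the balanced vector nearest to $v$. Hence $\|w-z\|^2\le4\|v-z\|^2\le\eta$. It lies in the current subspace, being a combination of $v$ and $Jv$. So $w$ and $Jw$ are orthonormal and $(\delta/2,\eta)$-leading for $N$, with opposite signs. They extend the run.

*Proofs of Theorems 6.1 and 6.2.* The time bound follows from the count in Section 5.2 and Lemma 2.2, since a product with $B$ costs $O(\mathsf{nnz}(X,Y))$.

Round $s$ spans the same plane as $(\phi'_s,0)$ and $(0,\psi'_s)$. These planes are mutually orthogonal, so $\Phi^\top S_{xx}\Phi=\Psi^\top S_{yy}\Psi=I$. We now apply Theorem 4.1 with $2k$ in place of $k$, using $|\lambda_{2s-1}|=|\lambda_{2s}|=\sigma_s$.

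For Theorem 6.1, argue as for Theorem 4.3. This gives $|\langle x,y\rangle|\le\varepsilon$ for all unit vectors $x$ in the span of the run and $y\perp u_1,\dots,u_{2k}$. The first space contains every $(\phi'_s,0)$ and $(0,\psi'_s)$. The second contains $(\phi_i,0)$ and $(0,\psi_i)$ for $i>k$. Both claimed norm bounds follow.

For Theorem 6.2, note that $x=(\phi,\psi)/\sqrt2$ has $\langle x,Mx\rangle=\phi^\top S_{xy}\psi$. Part (c), applied to the appended vectors, gives the first claim. Part (b), applied to $x$ orthogonal to the run, gives the second. In both we use $(1-\varepsilon/2)^{-1}\le1+\varepsilon$. $\square$
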